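\documentclass[twoside]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\NN{\mathbb N}
\def\BB{\mathbb B}
\def\SS{\mathbb S}
\def\YY{\mathbb Y}
\def\KK{\mathbb K}
\def\EE{\mathbb E}
\def\cP{\mathcal P}
\def\cC{\mathcal C}
\def\Ex{\mathcal E_x}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}

\begin{document}
\title{Density of general shallow networks with unit coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ be a subset of a real Banach space $X$. Borodin's problem asks when the sums $x_1+\dots+x_N$, $x_k\in M$, are dense in $X$. It is necessary that every nonzero functional take a negative value on $M$. For every separable infinite dimensional $X$, we determine the order of smoothness at which this condition becomes sufficient for images of a $q$-dimensional cube. The critical order is $q/p(X)$, where $p(X)$ is the supremum of the types of $X$. In spaces of type $2$, the critical order itself suffices exactly when $q$ is even. We also extend the theorem of Borodin and Shklyaev on rectifiable curves from uniformly smooth spaces to all spaces with the Radon--Nikod\'ym property. Applications include simple partial fractions on arbitrary Jordan domains, and a sharp condition for the universality of power rectified linear networks with unit coefficients.
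\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
A shallow network is a linear combination $\sum_{k=1}^Na_kG(\circ,y_k)$ of sections of a kernel $G$. In several classical problems, the nodes $y_k$ are at our disposal but the coefficients are not. For example, the logarithmic derivative of a polynomial is $\sum_k(z-\zeta_k)^{-1}$, with every coefficient equal to $1$. Korevaar \cite{Kor} proved that such sums, with poles on the boundary of a bounded simply connected domain, still approximate every holomorphic function locally uniformly in the domain.

Borodin \cite{Bor14} posed the general problem behind this theorem: which subsets of a Banach space generate a dense additive semigroup? We need some terminology to discuss it.

\begin{definition}
Let $X$ be a real Banach space and $\varnothing\ne M\subset X$. The \textbf{semigroup generated by $M$} is
$$S(M)=\{x_1+\dots+x_N:\ N\ge1,\ x_1,\dots,x_N\in M\}.$$
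The set $M$ is \textbf{all-round} in $X$ if every nonzero $\varphi\in X^*$ takes a negative value on $M$.
\end{definition}

There are two evident obstructions to the density of $S(M)$. The set $M$ may fail to be all-round, or a nonzero functional may be integer valued on $M$. A connected all-round set avoids both, but in infinite dimensions this is not enough. The standard example is the curve $\{\pm\mathbf 1_{[0,t]}:0\le t\le1\}$ in $L^p[0,1]$, which generates only integer valued functions. On the other hand, an all-round rectifiable curve in a uniformly smooth space generates a dense semigroup \cite{BS}. This leads to the following case of Borodin's problem.
\begin{quote}
\emph{Given $X$ and $q$, how smooth must a map $F:[0,1]^q\to X$ with all-round image be, in order that the sums $\sum_kF(y_k)$ be dense in $X$?}
\end{quote}

Our starting point is the work of Mhaskar and Mao \cite{MM} on networks with free coefficients. They divide the parameter space into small cells and choose, independently on each cell, a random positive quadrature rule which is unbiased and exact on a space of fixed dimension. For a kernel of smoothness $r$ on a space of dimension $q$, exactness gains a factor $N^{-r/q}$, and independence gains a further $N^{-1/2}$ up to a logarithm. If $r>q/2$, the error is thus of smaller order than the average weight $1/N$ of a node. This suggests that the same construction can be used to make the weights integers. We show that it can, and that the accumulated error stays in a \emph{fixed compact set}. A recurrence argument then removes this error altogether.

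The aim of this paper is to answer the above question in this way. The critical smoothness turns out to be $q/p(X)$, where $p(X)$ is the supremum of the Rademacher types of $X$. Earlier results are discussed in Section~\ref{sec:related}, and the notation is fixed in Section~\ref{sec:setup}. Section~\ref{sec:main} contains the main theorems, and Section~\ref{sec:examples} two applications. The rounding procedure is developed in Section~\ref{sec:prelim}. The results of Sections~\ref{sec:main} and \ref{sec:examples} are proved in Sections~\ref{sec:pfmain} and \ref{sec:pfex} respectively.

\section{Related Works}\label{sec:related}
The survey \cite{BS} gives a full account of the subject, including results on images of planar sets and counterexamples in particular spaces. We mention only the work closest to ours.

Borodin \cite{Bor14} proved density for closed rectifiable all-round curves satisfying a minimality condition, in spaces which are both uniformly convex and uniformly smooth. Borodin and Shklyaev \cite{BS} proved it for every all-round rectifiable curve in a uniformly smooth space. The related question of when a closed sub\emph{group} is a subspace, or is determined by characters, is studied in \cite{ADG,Ban91}.

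More recently, Shklyaev \cite{Shk} obtained a density criterion for subsets of Hilbert--Schmidt ellipsoids in a Hilbert space. A $C^r$ image of $[0,1]^q$ in a Hilbert space lies in such an ellipsoid if $r>q/2$. Accordingly, we claim no novelty for our positive results in Hilbert space when $r>q/2$, or when $q\le2$. We are not aware of an earlier determination of the critical smoothness for general Banach spaces, or of a positive result at the critical smoothness for $q\ge4$.

Among concrete problems, sums of translates of one function on the circle are studied in \cite{Bor17}. Chui \cite{Chui} proved an analogue of Korevaar's theorem in weighted $L^1$ spaces on Jordan domains with rectifiable boundary. Abakumov, Borichev, and Fedorovskiy \cite{ABF} treated weighted $L^2$ spaces on the disc.

The random quadratures of \cite{MM} come from \cite{Mh20}, and go back to Bourgain and Lindenstrauss \cite{BL88}. We combine them with iterated rounding in the manner of Beck and Fiala \cite{BF}. At the critical smoothness, we use instead a theorem of Banaszczyk \cite{Ban98}, together with the pairing of nearby points that is customary in discrepancy theory.

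\section{Set up}\label{sec:setup}
The notation $A\lesssim B$ means $A\le cB$, where $c$ may depend on the spaces, maps, and exponents under discussion, but not on scales, nodes, or coefficients. We write $A\sim B$ if $A\lesssim B\lesssim A$.

\subsection{Banach spaces}
All Banach spaces are regarded as real. For $1\le p\le2$, the space $X$ has \textbf{type} $p$ if
$$\EE\Big\|\sum_k\pm x_k\Big\|^p\lesssim\sum_k\|x_k\|^p$$
for all finite families in $X$, the signs being independent and uniform. Every space has type $1$, and $L^p$ has type $\min(p,2)$ for $p<\infty$. We denote the supremum of the types of $X$ by $p(X)$.

Let $X_M$ be the closed linear span of $M$, and $\cone(M)$ the set of finite linear combinations of its elements with nonnegative coefficients. By the Hahn--Banach theorem, $M$ is all-round in $X_M$ if and only if $\cone(M)$ is dense in $X_M$. We write
$$M^\sharp=\{x\in X_M:\ \varphi(x)\in\ZZ\text{ for every }\varphi\in X^*\text{ with }\varphi(M)\subset\ZZ\}.$$
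Clearly, $\overline{S(M)}\subset M^\sharp$. Equality is an infinite dimensional form of Kronecker's approximation theorem.

\begin{remark}\label{rem:connected}
If $M$ is connected and all-round in $X_M$, then $M^\sharp=X_M$. Indeed, a functional which is integer valued on $M$ is constant on $M$, and the constant must be $0$. Also, if $F$ is a continuous map on a compact space and $\int F\,d\tau=0$ for a probability measure $\tau$ of full support, then the image of $F$ is all-round in its closed span.
\end{remark}

\subsection{Metric spaces}
For a subset $A$ of a metric space, let $\BB(A,t)=\{y:\dist(y,A)\le t\}$, and let $N(A,\delta)$ be the least number of closed balls of radius $\delta$ which cover $A$.

\begin{definition}
A compact metric space $\YY$ is (at most) \textbf{$q$-dimensional} if $N(\YY,\delta)\lesssim\delta^{-q}$ for $0<\delta\le1$. It is \textbf{doubling} if, for some $\Lambda$, every ball is covered by $\Lambda$ balls of half the radius.
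\end{definition}

Every compact subset of a Euclidean space is doubling.

\subsection{Smooth maps and kernels}
The next two definitions are adapted from \cite{MM}.

\begin{definition}\label{def:smooth}
A continuous map $F:\YY\to X$ is \textbf{$r$-smooth} if there is $D\in\NN$ with the following property. For each ball $B$ of radius $\delta\le1$, there is a map $P_B$ from $B$ into a subspace of $X$ of dimension at most $D$, such that $\|F(y)-P_B(y)\|\lesssim\delta^r$ on $B$.
\end{definition}

For integer $r$, the class $C^r$ consists of maps with $r$ continuous derivatives. For other $r$, the derivatives of order $\lfloor r\rfloor$ are required to be H\"older continuous with exponent $r-\lfloor r\rfloor$. A $C^r$ map on $[0,1]^q$ is the restriction of a compactly supported $C^r$ map on $\RR^q$. It is $r$-smooth by Taylor's formula.

\begin{definition}\label{def:kernel}
Let $\KK$ be a compact metric space, $\YY$ be $q$-dimensional, $0<r\le R$, and $0\le s\le q$. A continuous kernel $G:\KK\times\YY\to\RR$ is of \textbf{class $\mathcal G(r,R,s)$} if the following conditions hold.
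\begin{itemize}
\item For some $\alpha>0$, the functions $G(\circ,y)$ are H\"older continuous with exponent $\alpha$, uniformly in $y$.
\item There are nonempty sets $\Ex\subset\YY$ such that
\begin{equation}\label{eq:tube}
N(\BB(\Ex,t),\delta)\lesssim t^{q-s}\delta^{-q},\qquad x\in\KK,\ 0<\delta\le t\le1.
\end{equation}
\item There is $D\in\NN$ such that for each ball $B=\BB(y_0,\delta)$ with $\delta\le1$, there are real functions $p_1,\dots,p_D$ on $B$ and $c_1,\dots,c_D$ on $\KK$ with
\begin{equation}\label{eq:local}
\Big|G(x,y)-\sum_{k=1}^Dc_k(x)p_k(y)\Big|\lesssim\delta^R\big(\delta+\dist(y_0,\Ex)\big)^{r-R},\qquad x\in\KK,\ y\in B.
\end{equation}
\end{itemize}
\end{definition}

Thus $G(x,\circ)$ has smoothness $r$ near an $s$-dimensional singular set, and smoothness $R$ away from it.

\section{Main Results}\label{sec:main}
We begin with a general sufficient condition.

\begin{theorem}\label{thm:general}
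Let $X$ have type $p$, let $\YY$ be a $q$-dimensional doubling space, and let $F:\YY\to X$ be $r$-smooth with $r>q/p$. If $M=F(\YY)$ is all-round in $X_M$, then $\overline{S(M)}=M^\sharp$. If $\YY$ is also connected, then $S(M)$ is dense in $X_M$.
\end{theorem}

The next theorem shows that this condition is sharp in each individual space. We say that $(X,q,r)$ has the \textbf{density property} if $S(F([0,1]^q))$ is dense in $X$ for every $C^r$ map $F:[0,1]^q\to X$ whose image is all-round in $X$.

\begin{theorem}\label{thm:sharp}
Let $X$ be a separable infinite dimensional Banach space, $q\in\NN$, and $r>0$.
\begin{itemize}
\item[(a)] If $r>q/p(X)$, then $(X,q,r)$ has the density property.
\item[(b)] If $r<q/p(X)$, or if $r=q/p(X)$ is not an integer, then it does not. In fact, there is a $C^r$ map with all-round image $M$ such that $0\notin\overline{S(M)}$.
\item[(c)] If $X$ has type $2$ and $r=q/2$ is an integer, then $(X,q,r)$ has the density property.
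\end{itemize}
\end{theorem}

\begin{remark}
For spaces of type $2$, such as Hilbert space and $L^p$ with $2\le p<\infty$, the answer is complete: the density property holds if and only if $r>q/2$, or $r=q/2$ and $q$ is even. Part (b) also shows that every separable infinite dimensional space contains an all-round Lipschitz image of $[0,1]^3$ whose semigroup is not dense. In view of Theorem~\ref{thm:curve}(a) below, we leave just one case undecided. This is the case where $q\ge2$, $X$ is not of type $2$, and $r$ is an integer exactly equal to $q/p(X)$.
\end{remark}

An infinite dimensional space $C(\KK)$ has only type $1$, so that Theorem~\ref{thm:general} requires $r>q$ there. For kernels as in Definition~\ref{def:kernel}, much less is needed.

\begin{theorem}\label{thm:kernel}
Let $\KK$ be $Q$-dimensional for some $Q<\infty$, let $\YY$ be a $q$-dimensional doubling space, and let $G\in\mathcal G(r,R,s)$ with $r>s/2$ and $R>q/2$. If $M=\{G(\circ,y):y\in\YY\}\subset C(\KK)$ is all-round in its closed span, then $\overline{S(M)}=M^\sharp$.
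\end{theorem}

\begin{example}
Let $f$ be a real $C^r$ function on the $q$-dimensional torus, $r>q/2$, such that $\hat f(k)=0$ exactly for $k=0$. The kernel $f(x-y)$ is of class $\mathcal G(r,r,q)$, with $\Ex=\YY$. By Theorem~\ref{thm:kernel} and Remark~\ref{rem:connected}, the sums $\sum_kf(\circ-y_k)$ are uniformly dense in the continuous functions of mean zero.
\end{example}

The same scheme of proof removes the restrictions on the space in the results of \cite{BS} on curves and of \cite{Shk} on ellipsoids.

\begin{theorem}\label{thm:curve}
Let $X$ be any Banach space, and let $M$ be all-round in $X_M$.
\begin{itemize}
\item[(a)] If $M=F([0,1])$, where $F(t)=F(0)+\int_0^tF'$ with $F'$ Bochner integrable, then $\overline{S(M)}=X_M$.
\item[(b)] If $M$ is a bounded subset of the Cameron--Martin space of a centered Radon Gaussian measure on $X$, then $\overline{S(M)}=M^\sharp$.
\end{itemize}
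\end{theorem}

In a space with the Radon--Nikod\'ym property, every Lipschitz map on $[0,1]$ is the integral of its derivative \cite[Chapter 5]{BenL}. Hence (a) applies to all rectifiable curves in such spaces, and in particular in all reflexive spaces. The curve in Section~\ref{sec:intro} shows that this conclusion fails in $L^1$. In a Hilbert space, the sets in (b) are the subsets of Hilbert--Schmidt ellipsoids.

\section{Examples}\label{sec:examples}
We apply Theorem~\ref{thm:general} in Section~\ref{sec:fractions}, and Theorem~\ref{thm:kernel} in Section~\ref{sec:relu}.

\subsection{Approximation by simple partial fractions}\label{sec:fractions}
\begin{theorem}\label{thm:fractions}
Let $U\subset\mathbb C$ be a bounded Jordan domain with $q$-dimensional boundary, $1\le q\le2$. Let $1\le p\le2$ and $\beta>q+p-2$. Then the sums
$$\sum_{k=1}^N\frac1{z-\zeta_k},\qquad N\ge1,\ \zeta_1,\dots,\zeta_N\in\partial U,$$
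have the same closure in $L^p(U,\dist(z,\partial U)^\beta dA)$ as the complex polynomials.
\end{theorem}

\begin{remark}
For $p=1$ and rectifiable boundary, the condition is $\beta>0$, as in Chui's theorem \cite{Chui}. Theorem~\ref{thm:fractions} needs no rectifiability, and $\beta>p$ suffices for every Jordan domain. For the disc, the condition is sharp when $p=1$ \cite{New} and when $p=2$ \cite{ABF}. We do not claim sharpness for $q>1$.
\end{remark}

\subsection{Approximation by power ReLU networks}\label{sec:relu}
Let $\SS^q$ be the unit sphere of $\RR^{q+1}$, with its normalized measure. As in \cite{Mh20}, we use the even activation function $|t|^\gamma=t_+^\gamma+(-t)_+^\gamma$. Let $m_\gamma$ be the mean of $|x\cdot y|^\gamma$ over $y\in\SS^q$.

\begin{theorem}\label{thm:relu}
Let $q\in\NN$, and let $\gamma>0$ not be an even integer. The functions
\begin{equation}\label{eq:relu}
x\mapsto\sum_{k=1}^N\big(|x\cdot y_k|^\gamma-m_\gamma\big),\qquad N\ge1,\ y_1,\dots,y_N\in\SS^q,
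\end{equation}
are uniformly dense in the even continuous functions of mean zero on $\SS^q$ if and only if $q<2\gamma+1$.
\end{theorem}

\begin{remark}
The function $\sum_k|x\cdot y_k|$ is the support function of the equilateral zonotope $\sum_k[-y_k,y_k]$. So the case $\gamma=1$ has the following meaning. In $\RR^2$ and $\RR^3$, for every origin symmetric convex body $K$ and $\epsilon>0$, some such zonotope is within Hausdorff distance $\epsilon$ of the sum of $K$ and a ball. (The radius is positive if $N$ is large, and $N$ can be increased by adding sums \eqref{eq:relu} close to $0$.) In dimension $4$ and higher, this fails even when $K$ is a ball. For balls, these facts follow from \cite{BL93,BLM}.
\end{remark}

\section{Preliminaries for the Proofs}\label{sec:prelim}
In Section~\ref{sec:recurrence}, we reduce all the positive results to a statement about rounding. The partitions and random quadratures which accomplish the rounding are constructed in Section~\ref{sec:quadrature}. Section~\ref{sec:tools} lists the known results which we use.

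\subsection{Rounding and recurrence}\label{sec:recurrence}
Let $H$ be the closure of $S(M)\cup\{0\}$. We call $M$ \textbf{roundable} if there is a compact set $Z\subset X$ such that
\begin{equation}\label{eq:roundable}
\cone(M)\subset H+Z.
\end{equation}
Since $H+Z$ is closed, it is enough to verify this on a dense subset of $\cone(M)$.

\begin{lemma}\label{lem:kronecker}
If $M$ is roundable and all-round in $X_M$, then $\overline{S(M)}=M^\sharp$.
\end{lemma}
\begin{proof}
We may replace $Z$ by $Z\cap X_M$. Then $H+Z=X_M$, because $\cone(M)$ is dense in $X_M$. Fix $x\in M$ and $z_0\in Z$, and choose inductively $h_n\in H$ and $z_{n+1}\in Z$ with $z_n-x=h_n+z_{n+1}$. Since $H$ is a semigroup containing $x$,
$$z_n-z_m=\sum_{k=n}^{m-1}(x+h_k)\in x+H,\qquad n<m.$$
The sequence $(z_n)$ has a convergent subsequence and $x+H$ is closed, so $0\in x+H$. Thus $-M\subset H$, and $H$ is a closed subgroup. In particular, $H=x+H\subset\overline{S(M)}$, and so $H=\overline{S(M)}$.

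The Hausdorff abelian group $X_M/H$ is the image of $Z$, and is therefore compact. Its continuous characters separate points. Hence, for $v\in X_M\setminus H$, there is a continuous character $\chi$ of $X_M$ with $\chi=1$ on $H$ and $\chi(v)\ne1$. As $X_M$ is simply connected, $\chi=\exp(2\pi i\varphi)$ for a continuous additive, and hence linear, function $\varphi:X_M\to\RR$. Extend $\varphi$ to an element of $X^*$. Then $\varphi(M)\subset\ZZ$ and $\varphi(v)\notin\ZZ$, so that $v\notin M^\sharp$.
\end{proof}

The next lemma is the binary rounding argument of Lov\'asz, Spencer, and Vesztergombi \cite{LSV}.

\begin{lemma}\label{lem:signs}
Let $F$ map a set $Y$ into $X$, and let $Z\subset X$ be compact, convex, and symmetric. Suppose that for every finite $I\subset Y$ there are signs with $\sum_{y\in I}\pm F(y)\in Z$. Then $F(Y)$ is roundable.
\end{lemma}
\begin{proof}
It suffices to consider finite sums $\sum\lambda(y)F(y)$ whose coefficients are nonnegative multiples of $2^{-m}$ for some $m$. Let $I$ be the set where $2^m\lambda$ is odd, and add $\pm2^{-m}$ to these coefficients according to the given signs. The new coefficients are nonnegative multiples of $2^{1-m}$, and the sum changes by an element of $2^{-m}Z$. After $m$ steps, the coefficients are integers and the total change lies in $Z$.
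\end{proof}

\subsection{Partitions and random quadratures}\label{sec:quadrature}
Let $\YY$ be a $q$-dimensional doubling space. For each $j\ge0$, choose a maximal set of centers with mutual distances greater than $2^{-j}$, and assign each point to a nearest center. This gives a partition $\cP_j$ of $\YY$ into cells $A\subset\BB(y_A,2^{-j})$ with centers $y_A$. A ball of radius $2^{-j-1}$ contains at most one center, so
\begin{equation}\label{eq:cells}
|\cP_j|\lesssim2^{jq}.
\end{equation}
The cells of $\cP_{j+1}$ which meet $A\in\cP_j$ have their centers in $\BB(y_A,2^{1-j})$. This ball is covered by $\Lambda^3$ balls of radius $2^{-j-2}$, so there are at most $\Lambda^3$ such cells.

Suppose that each cell $A$ of each partition carries a map $P_A$ from $A$ into a real vector space of dimension at most $D$. We call a finitely supported function $\lambda:\YY\to[0,\infty)$ \textbf{$j$-reduced} if each cell of $\cP_j$ contains at most $D$ points at which $\lambda$ is not an integer. The following is our version of the random quadrature in \cite{MM}. The difference is that each weight is confined between two consecutive integers.

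\begin{lemma}\label{lem:quadrature}
Let $\lambda$ be $(j+1)$-reduced. There is a random function $\xi$, with finitely many realizations, such that $\lambda+\xi$ is $j$-reduced, the restrictions of $\xi$ to the cells $A\in\cP_j$ are independent with mean zero, and
\begin{equation}\label{eq:exact}
\sum_{y\in A}|\xi(y)|\le\Lambda^3D,\qquad\sum_{y\in A}\xi(y)P_A(y)=0,\qquad A\in\cP_j.
\end{equation}
\end{lemma}
\begin{proof}
Let $I=\{y\in A:\lambda(y)\notin\ZZ\}$, so that $|I|\le\Lambda^3D$. Consider the polytope
$$\Big\{u\in\RR^I:\ \lfloor\lambda(y)\rfloor\le u(y)\le\lceil\lambda(y)\rceil\text{ for }y\in I,\quad\sum_{y\in I}(u(y)-\lambda(y))P_A(y)=0\Big\}.$$
A vertex has at most $D$ non-integer coordinates. Otherwise, a linear dependence among the corresponding vectors $P_A(y)$ would allow us to move it in two opposite directions within the polytope. The restriction of $\lambda$ to $I$ belongs to the polytope, and so it is the mean of a random vertex $u$. Put $\xi=u-\lambda$ on $I$ and $\xi=0$ on $A\setminus I$, and make these choices independently for different cells.
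\end{proof}

For a continuous map $F:\YY\to X$, the error committed in this step is
\begin{equation}\label{eq:error}
E=\sum_{A\in\cP_j}\Omega_A,\qquad\Omega_A=\sum_{y\in A}\xi(y)F(y).
\end{equation}

\begin{lemma}\label{lem:iterate}
Let $\eta_j\ge0$ and $\sum_j\eta_j<\infty$. Suppose that for every $j\ge0$ and every $(j+1)$-reduced $\lambda$, some realization of $\xi$ satisfies $\|E\|\le\eta_j$. Then $F(\YY)$ is roundable.
\end{lemma}
\begin{proof}
The closed absolutely convex hull $\cC$ of $F(\YY)$ is compact. So are the symmetric sets
$$Z_j=\big\{x\in\Lambda^3D|\cP_j|\,\cC:\ \|x\|\le\eta_j\big\}.$$
Since $\sum\eta_j<\infty$, summation is continuous on the product of the $Z_j$. Hence
$$Z=D|\cP_0|\,\cC+\Big\{\sum_{j\ge0}z_j:\ z_j\in Z_j\Big\}$$
is compact.

A finitely supported $\lambda\ge0$ is $J$-reduced as soon as $\cP_J$ separates the points of its support. Apply the hypothesis for $j=J-1,\dots,0$ in turn. By \eqref{eq:exact}, the error at step $j$ lies in $Z_j$. At most $D|\cP_0|$ non-integer coefficients remain, and we round these down. Therefore $\sum\lambda(y)F(y)\in H+Z$.
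\end{proof}

\subsection{Concentration and related results}\label{sec:tools}
The following two inequalities can be found in \cite[Chapters 1 and 9]{LT}.

\begin{proposition}\label{prop:prob}
Let $\Omega_k$ be finitely many independent bounded random vectors with mean zero.
\begin{itemize}
\item[(a)] In a space of type $p$, $\EE\|\sum\Omega_k\|^p\lesssim\sum\EE\|\Omega_k\|^p$.
\item[(b)] If the $\Omega_k$ are real and $|\Omega_k|\le\beta_k$, then $\mathrm{Prob}(|\sum\Omega_k|>t)\le2\exp(-t^2/(2\sum\beta_k^2))$ for $t>0$.
\end{itemize}
\end{proposition}

\begin{proposition}[Banaszczyk \cite{Ban98}]\label{prop:ban}
Let $K$ be a closed convex subset of a finite dimensional Euclidean space, with standard Gaussian measure greater than $1/2$. For any vectors $v_1,\dots,v_n$ of length at most $1$, there are signs such that $\sum\pm v_i\in5K$.
\end{proposition}

\begin{proposition}[Maurey--Pisier \cite{MP}]\label{prop:mp}
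Let $X$ be infinite dimensional and $p=p(X)$. For every $n$, there are $e_1,\dots,e_n\in X$ such that $\|a\|_p\le\|\sum a_ke_k\|\le2\|a\|_p$ for all $a\in\RR^n$.
\end{proposition}

A closed subspace of finite codimension has the same types as $X$. So the vectors in Proposition~\ref{prop:mp} may be chosen in any such subspace.

\section{Proofs of the Main Results}\label{sec:pfmain}
By Lemma~\ref{lem:kronecker} and Remark~\ref{rem:connected}, each positive assertion follows once the set in question is shown to be roundable.

\subsection{Proof of Theorem~\ref{thm:general}}
For $A\in\cP_j$, let $P_A$ be the restriction to $A$ of the map given by Definition~\ref{def:smooth} for the ball $\BB(y_A,2^{-j})$. By \eqref{eq:exact},
$$\|\Omega_A\|=\Big\|\sum_{y\in A}\xi(y)\big(F(y)-P_A(y)\big)\Big\|\lesssim2^{-jr}.$$
Proposition~\ref{prop:prob}(a) and \eqref{eq:cells} give $\EE\|E\|^p\lesssim2^{jq-jrp}$. Hence some realization satisfies $\|E\|\lesssim2^{-j(r-q/p)}$. These bounds are summable, and Lemma~\ref{lem:iterate} applies. \qed

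\subsection{Proof of Theorem~\ref{thm:sharp}}
Part (a) follows from Theorem~\ref{thm:general}, since $X$ has some type $p$ with $r>q/p$.

\subsubsection{Proof of part (b)}
Write $p=p(X)$. If $r<q/p$ is an integer, we increase it slightly. So we may assume that $r\le q/p$ and $r\notin\NN$. The construction is a vector valued form of the usual bump function argument for lower bounds in quadrature.

\emph{Step 1. The subspaces.}
For $j\ge1$, let $\mathcal Q_j$ be the family of the $n_j=2^{jq-1}$ dyadic cubes of side $2^{-j}$ in the left half $[0,1/2]\times[0,1]^{q-1}$ of the unit cube. Let $x_1,x_2,\dots$ be unit vectors with dense span in $X$. We construct inductively spaces $X_j=\mathrm{span}\{e_Q:Q\in\mathcal Q_j\}$ and finite subsets $\Phi_j$ of the unit ball of $X^*$, such that:
\begin{itemize}
\item[(i)] the vectors $e_Q$, $Q\in\mathcal Q_j$, satisfy the inequalities in Proposition~\ref{prop:mp};
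\item[(ii)] each $\varphi\in\Phi_j$ vanishes at $x_1,\dots,x_j$ and on every $X_i$ with $i\ne j$;
\item[(iii)] $\max_{\varphi\in\Phi_j}|\varphi(e)|\ge\|e\|/4$ for all $e\in X_j$.
\end{itemize}
We follow Mazur's construction of basic sequences. Let $W$ be the span of $x_1,\dots,x_j$ and $X_1,\dots,X_{j-1}$. Choose finitely many functionals of norm $1$ whose maximum modulus at each $w\in W$ is at least $\|w\|/2$, and let $L$ be their common kernel. For $w\in W$ and $e\in L$, we have $\|w\|\le2\|w+e\|$. Hence $\dist(e,W)\ge\|e\|/3$.

Choose the $e_Q$ in the intersection of $L$ with the kernels of all members of $\Phi_1,\dots,\Phi_{j-1}$. The Hahn--Banach theorem and the compactness of the unit sphere of $X_j$ give a finite set $\Phi_j$ which vanishes on $W$ and satisfies (iii). This completes the induction.

\emph{Step 2. The map.}
Let $\psi$ be a smooth function with compact support in $(0,1)^q$ and integral $1$. For $Q=2^{-j}(k+[0,1]^q)$, put $\psi_Q(y)=\psi(2^jy-k)$. Let $\chi_m$, $m\ge1$, be nonzero smooth functions of integral zero, with disjoint compact supports in the interior of the right half of the cube. We scale them so that all their derivatives of orders $0,\dots,\lceil r\rceil$ are bounded by $c_02^{-m(q+1)}$, where $c_0>0$ will be fixed in Step 3. Define
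$$F_j=2^{-jr}\sum_{Q\in\mathcal Q_j}(\psi_Q-2^{-jq})e_Q,\qquad F=\sum_{j\ge1}F_j+\sum_{m\ge1}\chi_mx_m.$$

The functions $\psi_Q$, $Q\in\mathcal Q_j$, have disjoint supports. So $\|\partial^\nu F_j\|\lesssim2^{j(|\nu|-r)}$ for $|\nu|\le\lceil r\rceil$. With $\theta=r-\lfloor r\rfloor\in(0,1)$ and $|\nu|=\lfloor r\rfloor$, it follows that
$$\sum_j\|\partial^\nu F_j(y)-\partial^\nu F_j(y')\|\lesssim\sum_j2^{-j\theta}\min(1,2^j|y-y'|)\lesssim|y-y'|^\theta.$$
Thus $F$ is of class $C^r$ on $[0,1]^q$.

The integral of $F$ over the cube is $0$. So if $\varphi\in X^*$ and $\varphi\circ F\ge0$, then $\varphi\circ F=0$. On the right half of the cube, $\varphi\circ F$ is a constant plus $\sum_m\varphi(x_m)\chi_m$. Evaluation at a corner shows that the constant is $0$. Hence $\varphi(x_m)=0$ for all $m$, and $\varphi=0$. The image of $F$ is therefore all-round in $X$.

\emph{Step 3. The lower bound.}
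Given $y_1,\dots,y_N\in[0,1]^q$, let $j\ge1$ be the least integer with $n_j\ge2N$. Then $N\le2^{jq}\le2^{q+2}N$. At least $N$ cubes $Q\in\mathcal Q_j$ have no $y_k$ in their interior. For each of these, the coefficient of $e_Q$ in $\sum_kF_j(y_k)$ is $-2^{-jr}N2^{-jq}$. By (i),
$$\Big\|\sum_kF_j(y_k)\Big\|\ge2^{-q-2}2^{-jr}N^{1/p}\ge c_1N^{1/p-r/q}\ge c_1,$$
where $c_1>0$ depends only on $q$ and $r$. Applying the members of $\Phi_j$, and using (ii) and (iii), we obtain
$$\Big\|\sum_kF(y_k)\Big\|\ge\frac{c_1}4-N\sum_{m>j}c_02^{-m(q+1)}\ge\frac{c_1}4-c_0.$$
The choice $c_0=c_1/8$ completes the proof. \qed

\subsubsection{Proof of part (c)}
Here $q=2r$, and the bounds in the proof of Theorem~\ref{thm:general} are no longer summable. We verify the hypothesis of Lemma~\ref{lem:signs} instead. Regard $F$ as a compactly supported $C^r$ map on $\RR^q$. Let $\cC$ be the closed absolutely convex hull of the values of its partial derivatives of order $r$. This set is compact.

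\emph{Step 1. Pairing.}
The Peano curve maps $[0,1]$ onto $[0,1]^q$ and is H\"older continuous with exponent $1/q$. Given a finite subset of the cube, order it along this curve and pair consecutive points. We obtain pairs $(y_i,y_i')$, and at most one unpaired point, with
\begin{equation}\label{eq:pairs}
\sum_ih_i^q\lesssim1,\qquad h_i=|y_i-y_i'|>0.
\end{equation}
Put $w_i=F(y_i)-F(y_i')$. Since $F([0,1]^q)$ is compact, it suffices to find signs for which $\sum\pm w_i$ lies in a compact set independent of the points.

\emph{Step 2. Smoothing each pair at its own scale.}
Let $\phi$ be a real even Schwartz function whose Fourier transform has compact support and equals $1$ near $0$. Put $\phi_h=h^{-q}\phi(\circ/h)$ and
$$\mu_i=\phi_{h_i}(\circ-y_i)-\phi_{h_i}(\circ-y_i').$$
The function $\phi$ has integral $1$, and all its moments of positive order vanish. So Taylor's formula with integral remainder gives
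\begin{equation}\label{eq:split}
w_i=\int F\mu_i+h_i^r\kappa_i,\qquad\kappa_i\in c\,\cC,
\end{equation}
with a fixed $c\ge1$.

Define real functions $g_{i,k}$, $k=1,\dots,q$, by
$$\hat g_{i,k}(\omega)=\hat\mu_i(\omega)\frac{(\sqrt{-1}\,\omega_k)^r}{\omega_1^{2r}+\dots+\omega_q^{2r}}.$$
We have $|\hat\mu_i(\omega)|\lesssim h_i|\omega|$, and $\hat\mu_i$ is supported where $|\omega|\lesssim1/h_i$. Since $q=2r$,
\begin{equation}\label{eq:dipole}
\|g_{i,k}\|_2^2\lesssim h_i^2\int_{|\omega|\lesssim1/h_i}|\omega|^{2-q}\,d\omega\lesssim1.
\end{equation}
The $g_{i,k}$ are smooth and $\sum_k(-\partial_k)^rg_{i,k}=\mu_i$. Integration by parts gives $\int F\mu_i=\sum_k\int g_{i,k}\,\partial_k^rF$.

Let $(W,\tau)$ be the disjoint union of $q$ copies of the support of $F$, with Lebesgue measure, and of one atom of mass $h_i^{2r}$ for each $i$. By \eqref{eq:pairs}, $\tau(W)\lesssim1$. Let $\kappa:W\to c\,\cC$ equal $\partial_k^rF$ on the $k$-th copy and $\kappa_i$ at the $i$-th atom. Let $v_i$ equal $g_{i,k}$ on the $k$-th copy, $h_i^{-r}$ at the $i$-th atom, and $0$ at the other atoms. By \eqref{eq:split} and \eqref{eq:dipole},
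\begin{equation}\label{eq:factor}
\|v_i\|_{L^2(\tau)}\lesssim1,\qquad w_i=Tv_i,\qquad\text{where }Tv=\int_Wv\kappa\,d\tau.
\end{equation}

\emph{Step 3. A compact set of large Gaussian measure.}
Let $\mathbf g$ be a standard Gaussian vector in the span of the $v_i$ in $L^2(\tau)$. For every measurable $\kappa':W\to X$ with relatively compact range,
\begin{equation}\label{eq:gauss}
\EE\Big\|\int_W\mathbf g\kappa'\,d\tau\Big\|^2\lesssim\int_W\|\kappa'\|^2\,d\tau.
\end{equation}
To verify this well known consequence of type $2$, we may assume by uniform approximation that $\kappa'=\sum_lu_l\mathbf 1_{A_l}$ is simple, with disjoint sets $A_l$. By Jensen's inequality, the left side does not decrease if we enlarge the span to include the functions $\mathbf 1_{A_l}$. The variables $\int_{A_l}\mathbf g\,d\tau$ are then independent and symmetric, with variances $\tau(A_l)$. So \eqref{eq:gauss} follows from the definition of type $2$.

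Let $V_0=\{0\}$, and for $m\ge1$ let $V_m$ be the span of a finite $4^{-m}$-net of $c\,\cC$. Apply \eqref{eq:gauss} to $\kappa$, and to the difference between $\kappa$ and a nearest point of the net. This gives $\EE\dist(T\mathbf g,V_m)\lesssim4^{-m}$ for all $m\ge0$. By Markov's inequality, if $b$ is a sufficiently large constant, then $T\mathbf g$ belongs with probability at least $3/4$ to
$$Z=\{x\in X:\ \dist(x,V_m)\le b2^{-m}\text{ for all }m\ge0\}.$$
This set is closed and totally bounded, convex and symmetric, and it does not depend on the points.

Finally, apply Proposition~\ref{prop:ban} to the preimage of $Z$ under $T$ in the span of the $v_i$. In view of \eqref{eq:factor}, there are signs for which $\sum\pm w_i$ lies in a fixed multiple of $Z$. \qed

\subsection{Proof of Theorem~\ref{thm:kernel}}
Let $F(y)=G(\circ,y)$ and $\delta=2^{-j}$. For $A\in\cP_j$, take $P_A=(p_1,\dots,p_D)$, with the functions in \eqref{eq:local} for the ball $\BB(y_A,\delta)$. Fix $x\in\KK$, and write $d_A=\dist(y_A,\Ex)$. By \eqref{eq:local} and \eqref{eq:exact},
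$$|\Omega_A(x)|\lesssim\beta_A:=\delta^R(\delta+d_A)^{r-R}.$$
For $\delta\le t\le1$, the number of cells with $d_A\le t$ is at most $N(\BB(\Ex,t),\delta/2)\lesssim t^{q-s}\delta^{-q}$. The cells with $d_A>1$ are counted by \eqref{eq:cells}. Grouping the cells by the dyadic size of $\delta+d_A$, we obtain
$$\sum_A\beta_A^2\lesssim\delta^{2R-q}\sum_{m=0}^j(2^m\delta)^{q-s-2(R-r)}\lesssim(j+1)\big(\delta^{2r-s}+\delta^{2R-q}\big)\lesssim(j+1)2^{-2aj},$$
where $a=\min(r-s/2,R-q/2)>0$.

Take a net of $\KK$ of radius $\varepsilon=2^{-j(q+1)/\alpha}$ with $\lesssim\varepsilon^{-Q}$ points. By Proposition~\ref{prop:prob}(b) and the union bound, some realization satisfies $|E(x)|\lesssim(j+1)2^{-aj}$ at every point of the net. By \eqref{eq:cells} and \eqref{eq:exact}, the values of $E$ at points within distance $\varepsilon$ differ by $\lesssim2^{jq}\varepsilon^\alpha=2^{-j}$. Hence
$$\|E\|\lesssim(j+1)2^{-aj}+2^{-j},$$
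and Lemma~\ref{lem:iterate} applies. \qed

\subsection{Proof of Theorem~\ref{thm:curve}}
(a) Let $0\le t_1<\dots<t_n\le1$ and $\lambda_1,\dots,\lambda_n\ge0$. Put $L_i=\sum_{k\ge i}\lambda_k$, $L_{n+1}=0$, and $m_i=\lfloor L_i\rfloor-\lfloor L_{i+1}\rfloor$. The $m_i$ are nonnegative integers, and
$$\sum_i(\lambda_i-m_i)F(t_i)=(L_1-\lfloor L_1\rfloor)F(0)+\int_0^1gF',\qquad g(t)=\sum_{i:\,t_i>t}(\lambda_i-m_i)\in[0,1).$$
The set $\{\int_0^1gF':0\le g\le1\}$ is totally bounded, because $F'$ is a limit of simple functions in $L^1([0,1];X)$. So $M$ is roundable.

(b) Let $\nu$ be the Gaussian measure, and choose a compact convex symmetric set $Z$ with $\nu(Z)\ge3/4$. A finite subset of $M$ spans a finite dimensional subspace $V$ of the Cameron--Martin space. The measure $\nu$ is the convolution of the standard Gaussian measure $\nu_V$ of $V$ with another probability measure. Anderson's inequality, $\nu_V(Z+x)\le\nu_V(Z)$, therefore gives $\nu_V(Z\cap V)\ge3/4$. By Proposition~\ref{prop:ban}, the hypothesis of Lemma~\ref{lem:signs} holds for the identity map of $M$, with a fixed multiple of $Z$. \qed

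\section{Proofs of the theorems in Section~\ref{sec:examples}}\label{sec:pfex}
In each case, we verify the smoothness conditions and identify the closed span.

\subsection{Proof of Theorem~\ref{thm:fractions}}
Let $X$ be the weighted $L^p$ space in the theorem. It has type $p$. For $\zeta\notin U$, put $F(\zeta)=(\circ-\zeta)^{-1}$. We have $\beta>0$, and $\dist(z,\partial U)\le|z-\zeta|$ for $z\in U$. Hence
$$|F(\zeta)(z)|^p\dist(z,\partial U)^\beta\le|z-\zeta|^{\beta-p}.$$
Since $\beta-p>-2$, uniform integrability shows that $F:\mathbb C\setminus U\to X$ is continuous.

\emph{Step 1. Smoothness.}
Put $r=(\beta+2-p)/p$, so that $r>q/p$, and fix an integer $m>r$. For $\zeta,\zeta_0\in\partial U$ with $|\zeta-\zeta_0|\le\delta$, let
$$P(\zeta)(z)=\mathbf 1_{\{|z-\zeta_0|>2\delta\}}\sum_{k=0}^{m-1}\frac{(\zeta-\zeta_0)^k}{(z-\zeta_0)^{k+1}}.$$
The values of $P$ lie in a real subspace of dimension at most $2m$. Where $|z-\zeta_0|>2\delta$, we have $|F(\zeta)(z)-P(\zeta)(z)|\le2\delta^m|z-\zeta_0|^{-m-1}$. Therefore
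$$\|F(\zeta)-P(\zeta)\|^p\lesssim\int_0^{3\delta}t^{\beta-p+1}\,dt+\delta^{mp}\int_{2\delta}^\infty t^{\beta-(m+1)p+1}\,dt\lesssim\delta^{rp}.$$
Thus $F$ is $r$-smooth on $\partial U$.

\emph{Step 2. The span.}
Let $\mathcal A$ be the closure of the polynomials in $X$. Every real functional on $X$ is the real part of a complex functional $L$. The function $u(\zeta)=L(F(\zeta))$ is continuous on $\mathbb C\setminus U$ and holomorphic outside $\overline U$. Near infinity,
$$u(\zeta)=-\sum_{k\ge0}L(z^k)\zeta^{-k-1}.$$
The exterior of $U$ is connected and has boundary $\partial U$. So $L$ annihilates $\mathcal A$ if and only if $u=0$ on $\mathbb C\setminus U$. In particular, $F(\partial U)\subset\mathcal A$.

Suppose that $\mathrm{Re}\,u\ge0$ on $\partial U$. Since $u(\infty)=0$, the minimum principle gives $\mathrm{Re}\,u=0$ in the exterior, and hence $u=0$. Thus $F(\partial U)$ is all-round in $\mathcal A$, and Theorem~\ref{thm:general} completes the proof. \qed

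\subsection{Proof of Theorem~\ref{thm:relu}}
The integral operator with kernel $|x\cdot y|^\gamma$ multiplies the spherical harmonics of even degree $l$ by a number $b_l$. When $\gamma$ is not an even integer, the classical formula for these numbers (see \cite{Rub}) gives, with $c_{q,\gamma}>0$,
\begin{equation}\label{eq:funk}
|b_l|=c_{q,\gamma}\frac{|\Gamma((l-\gamma)/2)|}{\Gamma((l+\gamma+q+1)/2)}\sim l^{-\gamma-(q+1)/2},\qquad l=2,4,\dots.
\end{equation}

\subsubsection{Proof for $q<2\gamma+1$}
Let $G(x,y)=|x\cdot y|^\gamma-m_\gamma$. By \eqref{eq:funk}, the closed span of the functions $G(\circ,y)$ is the space of even continuous functions of mean zero. These functions form a connected set, and their integral over $y$ is $0$. By Remark~\ref{rem:connected} and Theorem~\ref{thm:kernel}, it suffices to show that $G\in\mathcal G(\gamma,R,q-1)$ for an integer $R>\max(\gamma,q/2)$.

The kernel is H\"older continuous with exponent $\min(\gamma,1)$. Let $\Ex=\{y:x\cdot y=0\}$. Then \eqref{eq:tube} holds with $s=q-1$, and $\dist(y_0,\Ex)\sim|x\cdot y_0|$. If $|x\cdot y_0|\le2\delta$, then $G(x,\circ)$ is within $(3\delta)^\gamma$ of a constant on $\BB(y_0,\delta)$. Otherwise, we use the Taylor polynomial of degree $R-1$ of $|t|^\gamma$ at $t=x\cdot y_0$. This gives a polynomial in $y$ of degree less than $R$, with error $\lesssim\delta^R|x\cdot y_0|^{\gamma-R}$. So \eqref{eq:local} holds, with the monomials as the functions $p_k$.

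\subsubsection{Proof for $q\ge2\gamma+1$}
We use the positivity argument of Cassels and Montgomery; see \cite{Mon}. Let $Z_l$ be the reproducing kernel of the harmonics of degree $l$, and put $\sigma_l=\sum_{i,k}Z_l(y_i\cdot y_k)\ge0$. Let $d_L$ be the dimension of the space of even spherical polynomials of degree at most $L$. Choose the least even $L$ with $d_L\ge2N$, so that $L\sim N^{1/q}$.

Consider the nonnegative kernel
$$K=\Big(\sum_{l\le L,\ l\text{ even}}Z_l\Big)^2=\sum_{l\le2L,\ l\text{ even}}a_lZ_l.$$
We have $K(1)=d_L^2$ and $a_0=d_L$. Since $K\ge0$ and $|Z_l|\le Z_l(1)$, also $|a_l|\le a_0$. Hence
$$Nd_L^2\le\sum_{i,k}K(y_i\cdot y_k)\le d_L\Big(N^2+\sum_{0<l\le2L,\ l\text{ even}}\sigma_l\Big).$$
The last sum is therefore at least $N^2$. If $f$ is the function in \eqref{eq:relu}, then \eqref{eq:funk} gives
$$\|f\|_\infty^2\ge\|f\|_2^2=\sum_{l>0,\ l\text{ even}}b_l^2\sigma_l\gtrsim L^{-2\gamma-q-1}N^2\sim N^{(q-1-2\gamma)/q}\ge1.$$
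So the zero function cannot be approximated. \qed

\end{document}
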